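# What does a noisy system leak? Complete views and their optimal delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite information hiding system with a fixed prior, and a passive eavesdropper who collects $n$ independent observations. Boreale, Pampaloni and Paolini showed how to assess whether a given property of the secret, or *view*, is leaked as $n$ grows. Here we describe all leaked views at once, for finite $n$. We prove that every system has a single partition $W$ of its states with two properties. First, for guessing any view with at most $k$ tries, knowing $W$ is as useful as the $n$ observations, up to an additive $\varepsilon$ in the success probability. Second, $W$ itself can be guessed with error probability at most $\varepsilon$ from $O(n(1+I_n)\log^2(2k))$ observations. Here $I_n$ is the Shannon leakage of $n$ observations, and the hidden constant is polynomial in $1/\varepsilon$. The bound involves neither the number of states nor the distances between the rows of the channel matrix. For every sufficiently small fixed $\varepsilon$, it is optimal in the worst case up to a constant factor. The partitions for different $n$ can be chosen nested. For attackers with arbitrary gain functions, no bound in terms of $n$ and $I_n$ alone exists.

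**Keywords:** quantitative information flow, statistical attacks, views, lattice of information, information theory.

## 1 Introduction

In a statistical attack, the adversary watches many executions of a system that holds a fixed secret, and each execution gives him some noisy evidence. An analyst can ask how much the adversary has learned after $n$ executions. She can also ask *what* he has learned.

For a deterministic system the second question has a classical answer. The system induces a partition of the secrets, and the adversary learns the class of the secret [19]. For a noisy system, Boreale, Pampaloni and Paolini [6] approach the question through *views*, that is, possibly probabilistic properties of the secret. The analyst picks a view, and their results bound the probability of guessing it wrongly. In the limit $n\to\infty$, a single partition again accounts for all views: the adversary learns which row of the channel matrix is in use.

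The limit may say little about a realistic attack. Consider two procedures that take a uniformly distributed $d$-bit secret `h`.

```
P1(h): with probability 1/2, l = h; otherwise l = null
P2(h): choose a at random in {0,1}^d; l = (a, a·h mod 2)
```

In both, any two secrets induce distributions at Chernoff information exactly 1. The limits and bounds of [6] are therefore identical. Yet `P1` gives away everything within a few runs, while `P2` gives no appreciable additive advantage in guessing any view until it has been run nearly $d$ times (Example 1). One would like an object that describes what is leaked at time $n$, without having to name the views in advance.

We show that a partition can always play this role. Call a partition $W$ *complete at $n$* if an attacker who knows $W$ can guess every view, with up to $k$ tries, almost as well as one who has $n$ observations. The identity partition is trivially complete, so we also require that the system really discloses $W$, after some number $N$ of observations. We call $N/n$ the *delay*. A complete partition with small delay describes the system from both sides: it accounts for every attack on a view at time $n$, and every attack based on it is feasible at time $N$.

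Our main result determines the worst-case delay. Fix a sufficiently small additive tolerance. Among systems that leak at most $b\ge1$ bits in $n$ observations, the delay that is necessary and sufficient is

$$\Theta\big(b\,\log^2(2k)\big).$$

The partition can also be taken to have entropy $O(b\log(2k))$, which is again optimal. Thus, for one-try attacks, a noisy leak of $b$ bits is accounted for by a function of the secret with $O(b)$ bits of entropy, and this function is disclosed by $O(b)$ times as many observations. This holds however large the state space is.

In summary, up to this change of time scale, a noisy system behaves on views like a deterministic one that reveals finer and finer partitions. The statement concerns a fixed prior and additive differences in success probability. It is an existence theorem: we give no efficient algorithm, and we have not optimized the dependence on the tolerance.

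Sections 2 and 3 fix notation and the model. Section 4 presents the main theorem. Section 5 analyses a system on which it is tight, and Section 6 considers general gain functions. Related work is discussed in Section 7. The full proof of the main theorem is in the Appendix.

## 2 Notations and preliminary notions

We write $\log$ for the base-2 logarithm and $\ln$ for the natural one. Entropy $H$, mutual information $I$ and Kullback–Leibler divergence $D$ are as in [9]. They are measured in bits, except in the Appendix, where we use nats. Constants hidden in $O(\cdot)$ are absolute, unless $\varepsilon$ is said to be fixed.

The total variation distance is $\mathrm{TV}(\mu,\nu)=\max_A|\mu(A)-\nu(A)|$. Pinsker's inequality gives $\mathrm{TV}(\mu,\nu)\le\sqrt{D(\mu\|\nu)/2}$ in either unit.

Let $Z$ be a sum of independent variables whose ranges have lengths $a_1,a_2,\dots$. Hoeffding's lemma states that $\mathbb E e^{t(Z-\mathbb EZ)}\le\exp(t^2\sum_i a_i^2/8)$. For $r$ such sums, which may depend on one another, it implies

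$$\mathbb E\max_{j\le r}\,(Z_j-\mathbb EZ_j)\le\sqrt{\tfrac12\ln r\cdot\textstyle\sum_i a_i^2}. \tag{1}$$

## 3 Formal set up

### 3.1 Basic definitions

We use the model of [6]. An *information hiding system* (IHS) consists of finite sets $\mathcal S$ of states and $\mathcal O$ of observables, a prior $p(\cdot)$ on $\mathcal S$, and a channel matrix $p(o|s)$. The secret $S$ is drawn from the prior. Given $S=s$, the observations $O^n=(O_1,\dots,O_n)$ are independent with law $p(\cdot|s)$. We write $s\equiv s'$ if the rows of $s$ and $s'$ are equal.

A *view* is a random variable $V$ on any finite alphabet $\mathcal V$, generated from $S$ by a stochastic matrix $q(v|s)$. It is independent of the observations given $S$. A *partition* is a view that is a function of $S$.

### 3.2 Attacker targets $V$ with $k$ tries

An attacker who knows a random variable $Z$ outputs a list $L(Z)\subseteq\mathcal V$ of at most $k$ guesses. Put

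$$\mathrm{Succ}_k(V|Z)=\max_L\Pr(V\in L(Z)),\qquad P_e^V(n)=1-\mathrm{Succ}_1(V|O^n).$$

**Definition 1 (complete view).** A partition $W$ is *$(\varepsilon,k)$-complete at $n$* if, for every view $V$ and every $j\le k$,

$$\mathrm{Succ}_j(V|W)\ge \mathrm{Succ}_j(V|O^n)-\varepsilon .$$

The order of the quantifiers matters: $V$ may be chosen with knowledge of the partition $W$.

### 3.3 Information leakage

The Shannon leakage is $I_n=I(S;O^n)$. It is non-decreasing in $n$, and $I_{2n}\le2I_n$. Moreover,

$$I_n\le\log\sum_{o^n}\max_s p(o^n|s).$$

Under a uniform prior, the right-hand side is the min-entropy leakage $\mathcal L(n)$ of [6, 27]. In that case $I_n$ may be replaced by $\mathcal L(n)$ in all our upper bounds.

## 4 Complete views and their error probability

For $k\ge1$ and $0<\varepsilon\le\frac12$, let

$$\Gamma_n=\varepsilon^{-8}\,(1+I_n)\,\log^2(2k/\varepsilon).$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every IHS, all $n,k\ge1$ and $0<\varepsilon\le\frac12$, some partition $W$ coarser than $\equiv$ satisfies the following.*

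*(a) $W$ is $(\varepsilon,k)$-complete at $n$.*

*(b) $P_e^W(N)\le C\,(n\Gamma_n/N)^{1/3}$ for every $N\ge1$.*

*(c) $H(W)\le C\,\varepsilon^{-4}(1+I_n)\log(2k/\varepsilon)$.*

The proof is in the Appendix. Its plan, for fixed $\varepsilon$, is as follows. We partition the set of all distributions on $\mathcal O^n$. The attacker cuts his $N$ observations into blocks of length $n$, and guesses the class of their empirical distribution. The partition is built in three stages.

1. We ask $O(I_n)$ noisy queries about the distribution and round their answers jointly. This gives a random partition with the right delay. For each single attack, it is good on average.
2. We draw one such partition and refine it, until every class either is good for all attacks or has shrunk by a factor polynomial in $k$ and $1+I_n$.
3. Inside each class we use an independent copy of the random partition.

The difficulty is to pass from "each attack, on average" to "all attacks at once". The attacks are too many for a direct union bound. We show that the random partition of stage 1 itself provides small nets for them. After stage 2, the independent classes are numerous enough for a union bound over these nets.

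The partitions for different times can be made consistent.

**Corollary 1.** *For every IHS, $k\ge1$ and $0<\varepsilon\le\frac12$, there are partitions $W_1,W_2,\dots$, each refining the previous one, with the following property. For all $n\ge1$, all $N\ge(8C/\varepsilon)^3\,n\Gamma_n$, all views $V$ and all $j\le k$, we have $P_e^{W_n}(N)\le\varepsilon$ and*

$$\mathrm{Succ}_j(V|O^n)-\varepsilon\;\le\;\mathrm{Succ}_j(V|W_n)\;\le\;\mathrm{Succ}_j(V|O^N)+\varepsilon. \tag{2}$$

*Proof.* Let $W^{(i)}$ be given by Theorem 1 at time $2^i$. Put $r=\lceil\log n\rceil$ and $W_n=(W^{(0)},\dots,W^{(r)})$. The left inequality follows from (a). For $i\le r$ we have $2^i\le 2n$, hence $\Gamma_{2^i}\le2\Gamma_n$. By a union bound,

$$P_e^{W_n}(N)\le C\sum_{i\le r}\big(2^{i+1}\Gamma_n/N\big)^{1/3}\le 8C\,(n\Gamma_n/N)^{1/3}\le\varepsilon .$$

For the right inequality, the attacker guesses $W_n$ and then applies the best strategy based on $W_n$. ∎

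**Remark 1.** For $j=1$, the middle term of (2) is $\sum_c\max_v\Pr(S\in c,V=v)$, where $c$ runs over the classes of $W_n$. For a partition $V$, this is the limit formula of [6, Theorem 3], with $W_n$ in place of $\equiv$.

**Example 1 (the two procedures).** For `P1`, the identity partition is complete and has error probability at most $2^{-N}$.

For `P2`, fix an event $A\subseteq\mathcal O^n$. Write $\Pr(O^n\in A|S=s)=\mathbb E_a\,g_a(s)$, where $a$ is the $n\times d$ matrix of masks and $g_a$ is Boolean. The Fourier transform of $g_a$ is supported on the row space of $a$, which contains a given $t\ne0$ with probability at most $2^{n-d}$. By Cauchy–Schwarz, $(\mathbb E_a\hat g_a(t))^2\le2^{n-d}\,\mathbb E_a\hat g_a(t)^2$. Summing over $t\ne 0$ shows that $\Pr(O^n\in A|S)$ has variance at most $2^{n-d}$. By Lemma 2 of the Appendix, the one-class partition is $(\varepsilon,k)$-complete at every $n\le d-\log(48k/\varepsilon^3)$.

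**Example 2 (datasets and timing leaks).** Fix $\varepsilon$ and take $k=1$. In the dataset model of [6, Section 6] with $R\ge 2$ records, $I_n\le\log R$. So every dataset, sparse or not, has a grouping of its records that is complete for $n$ observed attributes, and the target's group is disclosed by $O(n\log R)$ attributes.

In a timing channel with $t$ possible durations, $I_n\le t\log(n+1)$ [18]. The delay is then bounded independently of the key length.

## 5 A tight example: probing biased cells

We now show that the delay and the entropy in Theorem 1 have the right order, for all values of $n$, $k$ and the leakage.

**Theorem 2.** *Let $n,b,k\ge1$ be integers and $\ell=\lfloor\log(2k)\rfloor$. There is an IHS with uniform prior, $I_n\le b$ and $\mathcal L(n)\le2b$, in which every partition $W$ that is $(\frac1{16},k)$-complete at $n$ satisfies*

$$H(W)\ge b\ell/32\qquad\text{and}\qquad P_e^W(N)>2^{-24}\ \text{ for all }N\le n\,b\,\ell^2 .$$

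Hence, for each fixed $\varepsilon\le2^{-24}$, the worst-case delay over systems with $I_n\le b$ is $\Theta(b\log^2(2k))$.

The system has $d=b\ell$ cells, arranged in $b$ rows of length $\ell$. Cell $i$ has a secret bias $\theta_i$. The biases are independent and uniform on the grid $\{(2a-1)/(2Q):1\le a\le Q\}$, where $Q$ is even. The state is $\theta=(\theta_1,\dots,\theta_d)$.

In each execution, every row is probed independently with probability $1/n$. A probe picks a uniformly random cell $i$ of the row. It outputs $i$ together with a fresh bit that equals 1 with probability $\theta_i$.

The pattern of probed cells is independent of the secret. If $K$ is the number of probes in $n$ executions, then

$$I_n\le\mathbb EK=b,\qquad \mathcal L(n)\le\log\mathbb E\,2^K=nb\log(1+1/n)\le2b.$$

We first look at a single cell that is probed $m$ times. Let $R_m$ be the operator $\varphi\mapsto\mathbb E[\,\mathbb E[\varphi(\theta_1)\,|\,\text{the }m\text{ bits}]\,|\,\theta_1]$. It is self-adjoint, positive semidefinite, and fixes the constants.

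**Lemma 1.** *There is an absolute constant $C_0$ such that, if $Q\ge C_0(m+2)^4$, then $R_m$ has norm at most $\frac{m+1}{m+2}$ on functions of mean zero.*

*Proof.* The case $m=0$ is trivial. Let $B,B'$ count the ones in two separate batches of $m$ probes. The nonzero eigenvalues of $R_m$ are those of the matrix $\Pr(B'=y|B=x)$. This matrix is similar to the symmetric matrix with entries

$$\Pr(B=x,B'=y)\big/\sqrt{\Pr(B=x)\Pr(B=y)}.$$

Suppose first that the bias is uniform on $[0,1]$, a classical case [10]. Then $\Pr(B=x)=1/(m+1)$, and the posterior is a Beta distribution. So

$$\mathbb E\big[B'(B'-1)\cdots(B'-r+1)\,\big|\,B=x\big]=\prod_{a=0}^{r-1}\frac{(m-a)(x+1+a)}{m+2+a}.$$

The matrix thus acts triangularly on polynomials, with eigenvalues $\prod_{a<r}\frac{m-a}{m+2+a}$ for $0\le r\le m$. The second largest is $\frac m{m+2}$.

Rounding the bias to the grid changes the law of $(B,B')$ by at most $m/Q$ in total variation. Each entry of the symmetric matrix changes by $O(m^2/Q)$, so each eigenvalue changes by $O(m^3/Q)$. This is at most $\frac1{m+2}$ if $C_0$ is large. ∎

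*Proof of Theorem 2.* Let $Q$ be the least even integer above $C_0(nb\ell^2+2)^4$. Let $\sigma_i=1$ if $\theta_i>\frac12$, and $\sigma_i=0$ otherwise.

*Step 1: $W$ carries information on the signs $\sigma$.* Fix a row, let $\sigma'$ be its $\ell$ signs, and put $\alpha=I(W;\sigma')/\ell$.

Marton's inequality [22] states that any law $\mu$ on $\{0,1\}^\ell$ has a coupling with the uniform law $\nu$ in which the expected fraction of differing coordinates is at most $\sqrt{D(\mu\|\nu)/(2\ell)}$. Apply it to the law of $\sigma'$ given $W=w$, for each $w$, and generate $V$ from $(W,\sigma')$ using these couplings. Then $V$ is a view, it is uniform, and it is independent of $W$. By concavity, it differs from $\sigma'$ in an expected fraction at most $\sqrt{\alpha/2}$ of the coordinates.

Take $j=2^{\ell-1}\le k$ tries, so that $\mathrm{Succ}_j(V|W)=\frac12$. In $n$ executions the row is probed with probability more than $\frac12$. If the first such probe returns $(i,x)$, the attacker lists all $v$ with $v_i=x$. Since $\Pr(x=\sigma_i)=\frac34$, this succeeds with probability at least $\frac34-\sqrt{\alpha/2}$. If there is no probe, any list of size $j$ succeeds with probability $\frac12$.

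If $\alpha<\frac1{32}$, the advantage over $\frac12$ exceeds $\frac1{16}$, which contradicts completeness. So $\alpha\ge\frac1{32}$ for every row. As the rows are independent,

$$H(W)\ge I(W;\sigma)\ge d/32 .$$

*Step 2: $W$ depends on many cells.* Use the orthogonal decomposition of functions on a product space [25, Ch. 8] to write $\mathbf 1_{W=w}=\sum_{J\subseteq\{1,\dots,d\}}\varphi_{w,J}$. Here $\varphi_{w,J}$ depends only on the cells in $J$, and has mean zero in each of them. Then $\omega(J)=\sum_w\mathbb E\varphi_{w,J}^2$ is a probability distribution on sets $J$. Resampling $\theta_i$ changes $W$ with probability $\sum_{J\ni i}\omega(J)$.

Let $e_i$ be the probability that replacing $\theta_i$ by $1-\theta_i$ changes $W$. Comparing both states with a common resampled one gives $e_i\le2\sum_{J\ni i}\omega(J)$.

Let $Z_i$ consist of $|\theta_i-\frac12|$ and all the other biases. It is independent of $\sigma_i$ and determines the other signs. Therefore

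$$I(W;\sigma_i\,|\,\sigma_1,\dots,\sigma_{i-1})\le I(W;\sigma_i\,|\,Z_i)=e_i .$$

Summing over $i$ and using Step 1 gives $\sum_J\omega(J)|J|\ge d/64$. Since $|J|\le d$,

$$\omega\{J:|J|\ge d/128\}\ge1/128. \tag{3}$$

*Step 3: such a $W$ is hard to guess.* Let $N\le nb\ell^2$, and let $m_i\le N$ be the number of probes of cell $i$. Put $x=\sum_i(m_i+1)$, so that $\mathbb Ex=Nb/n+d\le2d^2$.

Given the pattern of probes, the operator $\varphi\mapsto\mathbb E[\mathbb E[\varphi|O^N]\,|\,\theta]$ is $\bigotimes_iR_{m_i}$. It preserves each component of the orthogonal decomposition. By Lemma 1 and Cauchy–Schwarz, its norm on component $J$ is at most

$$\prod_{i\in J}\frac{m_i+1}{m_i+2}\le\Big(1+\sum_{i\in J}\frac1{m_i+1}\Big)^{-1}\le\frac{x}{x+|J|^2}.$$

The last expression is concave and non-decreasing in $x$. Averaging over the pattern and using (3),

$$\mathrm{Succ}_1(W|O^N)^2\le\mathbb E\sum_w\Pr(W=w|O^N)^2\le\sum_J\omega(J)\frac{2d^2}{2d^2+|J|^2}<1-2^{-23}.$$

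Hence $P_e^W(N)>2^{-24}$. ∎

## 6 Attackers with arbitrary gain functions

A *gain function* [2] assigns a reward $g(a,s)\in[0,1]$ to each action $a$ and state $s$. Say that a partition $W$ is *$\varepsilon$-complete for gain functions at $n$* if, for every $g$, the best expected gain given $W$ is at least the best expected gain given $O^n$, minus $\varepsilon$. Taking lists as actions and $g(L,s)=\sum_{v\in L}q(v|s)$, we see that such a $W$ is $(\varepsilon,k)$-complete for every $k$.

For this notion the number of states cannot be removed from the bound. Part (a) below only assembles known tools, and shows what they give for our problem. Part (b) shows that it is nearly optimal.

**Proposition 1.** *(a) For all $n\ge1$ and $0<\varepsilon\le\frac12$, every IHS has a partition $W$ that is $\varepsilon$-complete for gain functions at $n$, with $P_e^W(N)\le\varepsilon$ for some $N=O(\varepsilon^{-4}n\log^2(2|\mathcal S|))$.*

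*(b) There are an absolute constant $c>0$ and systems with arbitrarily large $|\mathcal S|$, uniform prior and $I_1\le1$, with the following property. Every partition $W$ that is $\frac1{16}$-complete for gain functions at $1$ has $P_e^W(N)>2^{-24}$ for all $N\le c\,(\log|\mathcal S|/\log\log|\mathcal S|)^2$.*

*Proof.* (a) Map a state $s$ to the Euclidean vector $\phi(s)=(\sqrt{p(o^n|s)})_{o^n}$. Recall that

$$\mathrm{TV}(\mu,\nu)\le\|\sqrt\mu-\sqrt\nu\|_2\le\sqrt{D(\mu\|\nu)}.$$

Let $X_1,X_2,\dots$ be successive blocks of $n$ observations, and draw $S'$ from the posterior given $X_1,\dots,X_T$. The quantities $I(S;X_{i+1}|X_1,\dots,X_i)$ are non-increasing in $i$ and sum to at most $\log|\mathcal S|$. So the expected divergence of the true law of $X_{T+1}$ from its predictive law is at most $\log|\mathcal S|/T$. The same holds with $S'$ in place of $S$, and therefore

$$\mathbb E\|\phi(S)-\phi(S')\|_2\le2\sqrt{\log|\mathcal S|/T}.$$

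By [8] and dimension reduction [16], any $K$ Euclidean points have a random partition into classes of diameter at most $\varepsilon$ that separates $y,y'$ with probability $O(\sqrt{\log (2K)}\,\|y-y'\|_2/\varepsilon)$. Some outcome $W$ thus separates $S$ from $S'$ with probability $O(\log(2|\mathcal S|)/(\varepsilon\sqrt T))$. This bounds $P_e^W(nT)$. An attacker who knows $W$ can simulate $O^n$ within total variation $\varepsilon$ by using any state of the class. This gives completeness.

(b) Apply Theorem 2 with $n=b=1$ and $k=2^{\ell-1}$. That system has $\log|\mathcal S|=\ell\log Q=\Theta(\ell\log\ell)$ as $\ell\to\infty$. ∎

On the systems of part (b), Theorem 1 gives constant delay for fixed $k$ and $\varepsilon$. So the restriction to views with a bounded number of tries is what makes a bound in terms of leakage possible.

## 7 Conclusion

We have shown that what a finite system leaks about views after $n$ independent observations is described, for a fixed prior and up to an additive error, by one partition of its states. For small fixed error, we have determined up to constants how long the system may take to disclose that partition.

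Partitions as descriptions of deterministic leaks go back to Landauer and Redmond [19]. For noisy channels, the partition order was generalized by Alvim et al. [2] and McIver et al. [23], and additive measures of leakage are studied in [1]. Views under repeated observations are due to Boreale, Pampaloni and Paolini [6], who also propose $k$ tries as a direction for study. Exact asymptotic rates were later obtained for many leakage measures by Wu et al. [31] and Taylor et al. [29], and for Bayesian decision problems by Park and Lee [26]. These rates concern a fixed system as $n\to\infty$. Gács and Körner [12] showed that the information shared by two variables cannot in general be extracted as a common function. Theorem 1 shows that, for the purpose of guessing views, repetition overcomes this obstacle.

Technically, the closest work is on replicable learning, introduced by Impagliazzo et al. [15]. There, shared randomness makes the output of an algorithm nearly a function of the underlying distribution. Bun et al. [7] obtain such algorithms by correlated sampling, and their composition is studied in [5]. Hopkins et al. [14] prove isoperimetric lower bounds for replicable estimation of many coins, to which the case $k=1$ of Theorem 2 is akin. These works treat tasks that are fixed before the shared randomness is drawn. To our knowledge, a single partition that serves all views, with delay governed by the leakage alone, is new. So is the sharp dependence on $k$.

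Several ingredients are borrowed:

- The queries in the Appendix are exponential mechanisms [24], iterated in the spirit of [13].
- Their number is bounded by an information increment, as in regularity lemmas [11, 28].
- Lemma 3 is a known form of correlated sampling [3, 17, 21].
- Lemma 6 resembles region growing [20], and the use of independent choices on small classes resembles the purification of mixed strategies [4].
- Step 3 of Theorem 2 uses the tensor-product argument for maximal correlation [30].

It remains open to find the optimal dependence on $\varepsilon$, and to compute complete views efficiently. Attackers who choose inputs adaptively are another natural next step.

## A Appendix: proof of Theorem 1

Information is measured in nats here. We ignore states of probability zero. Fix $n,k,\varepsilon$, and put

$$X=O^n,\quad I=I(S;X),\quad \eta=\frac{\varepsilon}{208},\quad \delta=\eta^2,\quad M=\Big\lceil\frac{2k}{\varepsilon}\Big\rceil,\quad m=\ln(2M).$$

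### A.1 Classifiers and tests

Let $\Delta$ be the set of distributions on $\mathcal O^n$. Let $P\in\Delta$ be the law of $X$ given $S$, which is a function of $S$. Let $\hat P_T$ be the empirical distribution of $T$ copies of $X$ that are independent given $S$.

A *classifier* is a map $w$ from $\Delta$ to a finite set. It induces the partition $W=w(P)$, which is coarser than $\equiv$. By the classes or the entropy of $w$ we mean those of $W$. Put

$$\mathrm{err}_T(w)=\Pr\big(w(\hat P_T)\ne w(P)\big).$$

Then $P_e^W(nT)\le\mathrm{err}_T(w)$. Random classifiers are always drawn independently of the secret and the observations.

Given a classifier $w_c$ for each class $c$ of $w$, we can *refine* $w$: first evaluate $w$, and if its value is that of class $c$, append the value of $w_c$. The result $w'$ satisfies

$$\mathrm{err}_T(w')\le\mathrm{err}_T(w)+\sum_cp(c)\,\mathrm{err}_T(w_c|c), \tag{4}$$

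where "$|c$" means that the prior is conditioned on $c$.

A *test* is a function $f:\mathcal S\to[0,1]^M$ of the form $f_a(s)=\Pr(X\in A_a|S=s)$, for events $A_1,\dots,A_M\subseteq\mathcal O^n$. Write $\|\cdot\|$ for the maximum norm on $\mathbb R^M$. The *defect* of a partition $W$ on $f$ is

$$\mathrm{def}(f|W)=\min_g\mathbb E\|f(S)-g(W)\|,$$

where $g$ takes values in $[0,1]^M$. By Jensen's inequality and the triangle inequality,

$$\mathbb E\big\|f-\mathbb E[f|W]\big\|\le2\,\mathrm{def}(f|W). \tag{5}$$

A set of states is *flat* if $\mathbb E\|f-\mathbb Ef\|\le\delta$ for every test $f$, under the prior conditioned on that set.

**Lemma 2.** *If $\mathrm{def}(f|W)\le\varepsilon/4$ for every test $f$, then $W$ is $(\varepsilon,k)$-complete at $n$.*

*Proof.* Let $V$ be a view, and let $L$ be a strategy based on $X$ with $j\le k$ tries. Using fresh randomness, draw $X'$ from the law of $X$ given $W$. Then $L(X')$ is a randomized strategy based on $W$, so $\Pr(V\in L(X'))\le\mathrm{Succ}_j(V|W)$.

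For a map $\pi:\mathcal V\to\{1,\dots,M\}$, let $f$ be the test with events $A_a=\{x:a\in\pi(L(x))\}$. Put $\bar f(W)=\mathbb E[f|W]$. Since $V$ and $X$ are independent given $S$, (5) gives

$$\Pr(V\in L(X))\le\mathbb Ef_{\pi(V)}(S)\le\mathbb E\bar f_{\pi(V)}(W)+\frac\varepsilon2=\Pr\big(\pi(V)\in\pi(L(X'))\big)+\frac\varepsilon2 .$$

On average over a uniformly random $\pi$, the last probability is at most $\Pr(V\in L(X'))+k/M$. Finally, $k/M\le\varepsilon/2$. ∎

### A.2 Queries and their rounding

**Lemma 3 (correlated sampling).** *Let $r(\cdot|\mu)$, for $\mu\in\Delta$, be strictly positive distributions on a finite set. There is a random classifier $v$, called the rounding of $r$, such that $v(\mu)$ has law $r(\cdot|\mu)$ for each $\mu$, and*

$$\Pr(v(\mu)\ne v(\mu'))\le\sqrt{2D\big(r(\cdot|\mu)\,\|\,r(\cdot|\mu')\big)}.$$

*Proof.* Take independent standard exponential variables $Z_y$, and let $v(\mu)$ be the $y$ that minimizes $Z_y/r(y|\mu)$. This has the required law. Write $r,r'$ for the two distributions, and $t$ for their total variation distance. Then

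$$\Pr(v(\mu)=v(\mu')=y)=\Big(\sum_z\max\Big\{\frac{r_z}{r_y},\frac{r'_z}{r'_y}\Big\}\Big)^{-1}\ge\frac{\min\{r_y,r'_y\}}{1+t}.$$

Summing over $y$, the two values agree with probability at least $\frac{1-t}{1+t}\ge1-2t$. Apply Pinsker's inequality. ∎

A *query of strength $\beta$* is a family of distributions

$$r(a|\mu)\propto\kappa_a\exp(\beta\,\mu(A_a)).$$

Here $a$ ranges over at most $2M$ indices, the $\kappa_a$ are positive, and the $A_a$ are events. Its *answer* $Y$ is drawn from $r(\cdot|P)$ with fresh randomness.

**Lemma 4.** *The following hold for every prior.*

*(i) For a query of strength $\beta$ and every state $s$,*

$$\mathbb E\big[D(r(\cdot|P)\|r(\cdot|\hat P_T))\,\big|\,S=s\big]\le\frac{\beta^2}{8T}.$$

*(ii) Let $f$ be a test and $x=\mathbb E\|f-\mathbb Ef\|$. Some query of strength $2m/\delta$ has $I(Y;X)\ge2\max\{x-\delta/2,0\}^2$.*

*(iii) Suppose that $\mathcal S$ is not flat, and let $\lambda>0$. Then there is a query with $I(Y;X)\ge\delta^2/8$ that is of one of two kinds. A weak query has strength $4\lambda/\delta$. A strong query has strength $2m/\delta$ and satisfies $I(S;Y)\ge\lambda$.*

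*Proof.* (i) Put $\xi_a=\hat P_T(A_a)-P(A_a)$. The divergence equals

$$\ln\sum_ar(a|P)e^{\beta\xi_a}-\beta\sum_ar(a|P)\,\xi_a .$$

Given $S=s$, the second term has mean zero. The first has mean at most $\beta^2/(8T)$, by Jensen's inequality and Hoeffding's lemma.

(ii) Let $A_1,\dots,A_{2M}$ be the events of $f$ and their complements. Put $u_a(\mu)=\mu(A_a)-\Pr(X\in A_a)$. For a random index $Y$ that is independent of $X$ given $S$, call $\mathbb Eu_Y(P)$ its *score*. By Pinsker's inequality and concavity,

$$\mathbb Eu_Y(P)=\sum_a\Pr(Y=a)\big(\Pr(X\in A_a|Y=a)-\Pr(X\in A_a)\big)\le\sqrt{I(Y;X)/2}. \tag{6}$$

Any index $Y$ can be turned into a query of any strength $\beta>0$. Let $\kappa$ be the law of $Y$, and set $r(a|\mu)\propto\kappa(a)e^{\beta u_a(\mu)}$ on the support of $\kappa$. By the Gibbs variational principle, $r(\cdot|\mu)$ maximizes $\sum_a\nu(a)u_a(\mu)-D(\nu\|\kappa)/\beta$ over distributions $\nu$. Compare it with the law of $Y$ given $S$, and average over $S$. The answer $Y'$ of this query satisfies

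$$\mathbb Eu_{Y'}(P)\ge\mathbb Eu_Y(P)-I(S;Y)/\beta. \tag{7}$$

The index that maximizes $u_a(P)$ has score $x$ and entropy at most $m$. So (7) with $\beta=2m/\delta$ gives a query with score at least $x-\delta/2$. Now apply (6).

(iii) Choose a test with $x>\delta$. The query just constructed has score at least $\delta/2$. If its answer has $I(S;Y)\ge\lambda$, it is strong. Otherwise apply (7) to this answer with $\beta=4\lambda/\delta$, which gives a weak query with score at least $\delta/4$. In both cases (6) gives $I(Y;X)\ge\delta^2/8$. ∎

By Lemma 3, Lemma 4(i) and concavity, the rounding $v$ of a query of strength $\beta$ satisfies, under every prior,

$$\mathbb E\,\mathrm{err}_T(v)\le\frac{\beta}{2\sqrt T}. \tag{8}$$

### A.3 A random partition that is good for each test

**Lemma 5.** *Let $h=2Im/\delta^2$. There is a random classifier $\rho$ with at most $e^h$ values such that $\mathbb E\,\mathrm{def}(f|\rho)\le\delta$ for each test $f$, and*

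$$\mathbb E\,\mathrm{err}_T(\rho)\le\frac{m}{\delta^2}\sqrt{\frac{2I}{T}}\qquad\text{for each }T\ge1.$$

*Proof.* We construct answers $Y^i=(Y_1,\dots,Y_i)$ one at a time. Suppose that some test has $\mathbb E\|f-\mathbb E[f|Y^i]\|>\delta$. For each value $y$ of $Y^i$, apply Lemma 4(ii) to $f$ and the posterior given $y$. Let $Y_{i+1}$ be the answer of the resulting query. By convexity, $I(Y_{i+1};X|Y^i)\ge\delta^2/2$.

Since $I(Y^i;X)\le I$, the construction stops after $t\le2I/\delta^2$ steps. At that point every test has $\mathbb E\|f-\mathbb E[f|Y^t]\|\le\delta$.

Running the same queries on any $\mu\in\Delta$ defines a strictly positive law $r(\cdot|\mu)$ on a fixed set of at most $(2M)^t\le e^h$ answer sequences. Let $\rho$ be its rounding. The pair $(S,\rho(P))$ has the law of $(S,Y^t)$. So the choice $g(y)=\mathbb E[f|Y^t=y]$ proves the bound on the defect.

By the chain rule, $D(r(\cdot|P)\|r(\cdot|\hat P_T))$ is a sum of $t$ averages of single-query divergences, with weights that depend only on $P$. By Lemma 4(i), its mean is at most $t\beta^2/(8T)$, where $\beta=2m/\delta$. Lemma 3 now gives $\mathbb E\,\mathrm{err}_T(\rho)\le\frac\beta2\sqrt{t/T}$, which implies the claim. ∎

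### A.4 Making classes flat or small

**Lemma 6.** *Let $0<\gamma<1$ and $\Lambda=\ln\frac{16M}{\gamma\delta^2}$. Consider any prior, and put $J=\min\{I(S;X),2\Lambda\}$, computed under that prior. There is a random classifier $u$, each of whose classes is flat or has probability at most $\gamma$, such that*

$$\mathbb EH(u)\le2\Lambda,\qquad\mathbb E\,\mathrm{err}_T(u)\le\frac{12}{\delta^{2}}\sqrt{\frac{Jm\Lambda}T}\quad\text{for each }T\ge1 .$$

*Proof.* If $J=0$, the whole space is flat. Otherwise put $\lambda=\delta\sqrt{m\Lambda/(8J)}$, and start from the constant classifier. As long as some class $c$ is not flat and has $p(c)>\gamma$, take the query of Lemma 4(iii) for the prior conditioned on $c$. Refine $c$ by a fresh rounding $v$ of this query.

This step increases $I(u;X)$ by $p(c)I(v;X|c)$, and $H(u)$ by $p(c)H(v|c)$. The randomness of the rounding is independent of $(S,X)$, so revealing it cannot reduce the information in the answer $Y$. Conditionally on the earlier steps, therefore,

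$$\mathbb EI(v;X|c)\ge I(Y;X|c)\ge\frac{\delta^2}8,\qquad\mathbb EH(v|c)\ge I(S;Y|c)\ge\frac{\delta^2}8. \tag{9}$$

For a strong query we also have $\mathbb EH(v|c)\ge\lambda$.

To bound the entropy, we use its truncation

$$\Phi(u)=\sum_cp(c)\min\Big\{\ln\frac1{p(c)},\Lambda\Big\}\le\Lambda.$$

Put $\alpha=\delta^2/(16M)$, so that $\Lambda=\ln\frac1{\gamma\alpha}$. Since $p(c)>\gamma$, a part of $c$ with relative probability $x$ increases $\Phi$ by at least

$$p(c)\,x\min\Big\{\ln\frac1x,\ln\frac1\alpha\Big\}\ge p(c)\Big(x\ln\frac1x-\frac\alpha e\Big).$$

There are at most $2M$ parts, so $\Phi$ increases by at least $p(c)(H(v|c)-\delta^2/16)$. By (9), its expected increase is at least half that of $H(u)$. Hence $\mathbb EH(u)\le2\Lambda$ after any fixed number of steps.

Let $\nu$ be the expected sum of $p(c)$ over all steps, and $\nu'$ the expected sum over the steps with a strong query. The bounds above and monotone convergence give

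$$\nu\le8J/\delta^2,\qquad\nu'\le2\Lambda/\lambda.$$

Every step has $p(c)>\gamma$, so the process stops almost surely. The entropy bound passes to the limit. By (4) and (8),

$$\sqrt T\;\mathbb E\,\mathrm{err}_T(u)\le\frac{2\lambda}\delta\nu+\frac m\delta\nu'\le\frac{16\lambda J}{\delta^3}+\frac{2m\Lambda}{\lambda\delta}=\frac{2\sqrt{32Jm\Lambda}}{\delta^2}.$$

Since $2\sqrt{32}<12$, the claim follows. ∎

### A.5 Small nets for the tests

Let $\rho$ be as in Lemma 5. The *level* of a class $c$ is $\lfloor\ln\frac1{p(c)}\rfloor$. Let $z_j(s)$ be the probability, over $\rho$, that the class of $s$ has level at most $j$. Put

$$G=\lceil h+\ln(1/\eta)\rceil,\qquad\tau=\frac{\delta}{MG}.$$

Draw a copy $\rho_0$ of $\rho$. For $0\le j<G$, let $B_j$ be the set of states $s$ whose $\rho_0$-class has level $j$ and which satisfy $z_j(s)\ge\eta$. These sets are disjoint. Let $B_*$ be the set of remaining states.

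**Lemma 7.** *We have $\mathbb E\,p(B_*)\le2\eta$. Moreover, there are families $\mathcal N_j$ of functions $\mathcal S\to[0,1]^M$, with $\ln|\mathcal N_j|\le3Me^j/\tau^2$, such that for every outcome of $\rho_0$ and every test $f$, some functions $F_j\in\mathcal N_j$ satisfy*

$$\sum_{j<G}\ \sum_{s\in B_j}p(s)\,\|f(s)-F_j(s)\|\le4\eta. \tag{10}$$

*Proof.* The classes of level at least $G$ have total probability at most $e^{h-G}\le\eta$. For a fixed $s$, the map $j\mapsto z_j(s)$ is the distribution function of the level of its class. So, evaluated at that level, it is below $\eta$ with probability at most $\eta$. This proves the first claim.

Work in the space $L^2(p)$ of real functions on $\mathcal S$. For an outcome of $\rho$, consider the orthogonal projection onto the span of the indicators of its classes of level at most $j$. Each such class has probability above $e^{-j-1}$, so the projection has rank at most $e^{j+1}$. Let $K_j$ be the average of this projection over $\rho$. It is self-adjoint, its eigenvalues lie in $[0,1]$, and its trace is at most $e^{j+1}$. Hence at most $e^{j+1}/\tau$ of its eigenvalues exceed $\tau$.

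A Euclidean unit ball of dimension $r$ has a $\tau$-net of size at most $(3/\tau)^r$. It follows that the image under $K_j$ of the unit ball of $L^2(p)$ has a $2\tau$-net whose size has logarithm at most

$$\frac{e^{j+1}}\tau\ln\frac3\tau\le\frac{3e^j}{\tau^2}.$$

For each $M$-tuple $\varphi$ of points of this net, put into $\mathcal N_j$ the function that equals $\varphi/z_j$, clipped to $[0,1]^M$, where $z_j\ge\eta$, and equals $0$ elsewhere.

Now let $f$ be a test, and apply $K_j$ coordinatewise. Let $\bar f_\rho(s)$ be the mean of $f$ over the $\rho$-class of $s$, and put $a(s)=\mathbb E_\rho\|f(s)-\bar f_\rho(s)\|$. By Lemma 5 and (5), $\mathbb E\,a(S)\le2\delta$. By the definition of $K_j$,

$$\|z_j(s)f(s)-K_jf(s)\|\le a(s)\qquad\text{for all }j,s.$$

Choose a tuple $\varphi_j$ of net points within $2\tau$ of $K_jf$ in each coordinate. Then $\mathbb E\|K_jf-\varphi_j\|\le2M\tau$. Let $F_j$ be the corresponding member of $\mathcal N_j$. On $B_j$,

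$$\|f(s)-F_j(s)\|\le\big(a(s)+\|K_jf(s)-\varphi_j(s)\|\big)/\eta .$$

As the $B_j$ are disjoint, the sum in (10) is at most $(2\delta+2GM\tau)/\eta=4\eta$. ∎

### A.6 One partition for all tests

*Proof of Theorem 1.* Put $\gamma=(\tau\eta/G)^2/(2M)$, and build a random classifier $w$ in three stages.

1. Draw $\rho_0$.
2. Refine each class of $\rho_0$ by Lemma 6, applied to the prior conditioned on that class. Call the result $u$.
3. Refine each class $c$ of $u$ by an independent copy $\rho_c$ of $\rho$.

*The defect.* Condition on $\rho_0$ and $u$, and let $\mathbb E'$ denote expectation over the copies $\rho_c$. Write $\rho_c(s)$ for the value of $\rho_c(P)$ when $S=s$. For $F:\mathcal S\to[0,1]^M$ and $j<G$, put

$$R_j(F)=\sum_{c\text{ not flat}}\ \min_g\sum_{s\in c\cap B_j}p(s)\,\big\|F(s)-g(\rho_c(s))\big\|,$$

where $c$ runs over classes of $u$ and $g$ takes values in $[0,1]^M$.

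Each class $c$ meets at most one $B_j$. Flat classes contribute at most $\delta$ in total to the defect, and a state of $B_*$ contributes at most its probability. So, for every test $f$,

$$\mathrm{def}(f|w)\le\delta+p(B_*)+\sum_jR_j(f). \tag{11}$$

The expectation $\mathbb E'R_j(f)$ does not change if all the $\rho_c$ are replaced by one common copy of $\rho$. One can then use a common $g$ in all the terms. By Lemma 5,

$$\sum_j\mathbb E'R_j(f)\le\mathbb E\,\mathrm{def}(f|\rho)\le\delta. \tag{12}$$

The terms of $R_j(F)$ are independent, and the term of $c$ lies in $[0,p(c)]$. If $c$ is not flat and meets $B_j$, then $p(c)\le\gamma e^{-j}$. The squares of these ranges therefore sum to at most $\gamma e^{-j}$. Put $\zeta_j=\max_{F\in\mathcal N_j}(R_j(F)-\mathbb E'R_j(F))$. By (1) and Lemma 7,

$$\mathbb E'\zeta_j\le\sqrt{\frac12\cdot\frac{3Me^j}{\tau^2}\cdot\gamma e^{-j}}\le\frac\eta G. \tag{13}$$

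Next, $|R_j(f)-R_j(F)|\le\sum_{s\in B_j}p(s)\|f(s)-F(s)\|$. We use (10) twice: to replace $f$ by $F_j$ in $R_j$, and to replace $F_j$ by $f$ in $\mathbb E'R_j$. Together with (12), this gives

$$\sum_jR_j(f)\le\delta+8\eta+\sum_j\zeta_j$$

simultaneously for all tests $f$. By (11), (13) and Lemma 7,

$$\mathbb E\max_f\mathrm{def}(f|w)\le2\delta+2\eta+8\eta+\eta\le13\eta. \tag{14}$$

*The error and the entropy.* The average of $I(S;X|c)$ over the classes $c$ of $\rho_0$ is at most $I$, and the function $x\mapsto\sqrt{\min\{x,2\Lambda\}}$ is concave. Apply (4), with Lemma 5 for stages 1 and 3 and Lemma 6 for stage 2:

$$\mathbb E\,\mathrm{err}_T(w)\le\frac{2m\sqrt{2I}+12\sqrt{\min\{I,2\Lambda\}\,m\Lambda}}{\delta^2\sqrt T}.$$

Here $\Lambda=\ln(32M^4G^4/\delta^5)=O(m+\ln(1+I))$, because $\ln(1/\delta)=O(m)$. There are two cases.

- If $\ln(1+I)\le m$, then $\min\{I,2\Lambda\}\,\Lambda\le I\Lambda=O(Im)$.
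- Otherwise, $\min\{I,2\Lambda\}\,\Lambda\le2\Lambda^2=O(\ln^2(1+I))=O(1+I)$.

In both cases the numerator above is $O(m\sqrt{1+I})$. So there is a positive integer $T_0=O(\Gamma_n)$ such that $\mathbb E\,\mathrm{err}_T(w)\le\sqrt{T_0/T}$ for all $T$. Consequently,

$$\mathbb E\sum_{i\ge0}2^{i/3}\,\mathrm{err}_{2^iT_0}(w)\le\sum_{i\ge0}2^{-i/6}<10. \tag{15}$$

By the chain rule for entropy,

$$\mathbb EH(w)\le2h+2\Lambda=O\big(\varepsilon^{-4}(1+I)\,m\big). \tag{16}$$

*Fixing the randomness.* By Markov's inequality, some outcome $w$ makes each of the three nonnegative quantities in (14), (15) and (16) at most four times its stated bound. Let $W=w(P)$.

Its defect on every test is at most $52\eta=\varepsilon/4$, so (a) follows from Lemma 2. Part (c) follows from (16).

For (b), let $N\ge nT_0$, and let $i$ be the largest integer with $2^inT_0\le N$. Then

$$P_e^W(N)\le\mathrm{err}_{2^iT_0}(w)\le40\cdot2^{-i/3}\le40\,(2nT_0/N)^{1/3}.$$

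For $N<nT_0$ the last bound exceeds 1, so it holds for every $N\ge1$. ∎
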